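# A logarithmic barrier for Koopman-based lifting of gradient diffusions on the circle with dictionaries of moderate bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting method of Mauroy and Goncalves identifies a vector field from the logarithm of a least squares Koopman matrix. We determine its accuracy under process noise, for gradient systems on the circle observed through $K$ independent snapshot pairs with a fixed sampling period. We consider smooth dictionaries of bandwidth at most $K^{1/8}$, such as the trigonometric polynomials of degree $m$ with $2m+1\le K^{1/8}$. For drifts with $s$ derivatives, the worst-case $L^2$ error is at least of order $(\log K)^{-s/2}$. This holds for every such dictionary and for every matrix function used in place of the logarithm. Under stationary sampling the original method attains this rate, although the same data allow a polynomial rate. For a phase oscillator with sinusoidal drift and stationary sampling, the best error of the original method over these degrees $m$ is $\exp(-\Theta(\sqrt{\log K}\log\log K))$, which decays more slowly than any power of $K$.

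## I. Introduction

In many experiments the state of a system is measured too rarely for time derivatives to be estimated. Mauroy and Goncalves [1] proposed a linear identification method for this situation. It fits a Koopman matrix to snapshot pairs, as in Extended Dynamic Mode Decomposition [2], and applies the logarithm of this matrix to the coordinate functions. They prove convergence for deterministic systems as the sampling period tends to zero. They also observe that the algorithm applies unchanged under process noise, and report experiments in which it is robust to such noise. Learned dictionaries, other branches of the logarithm, and error bounds are among the directions that they leave open.

For deterministic flows, later work gave conditions that exclude aliasing [3], a convergent variant near equilibria with real eigenvalues [4], and methods without a logarithm [5]. Finite-data bounds are known for the Koopman matrix, for Galerkin approximations of the generator, and for leading eigenpairs [6]–[8]. For Markov chains, the difficulties of taking the logarithm of an estimated transition matrix are well recognized [9]. The closest statistical results concern diffusions sampled at low frequency [10]–[12]. In particular, Gobet, Hoffmann and Reiß [11] recover the drift of a reflected scalar diffusion at the minimax rate, which is polynomial. They insert one eigenpair of a least squares Koopman matrix into the differential equation that it satisfies. To our knowledge, the rate of the logarithm itself under process noise has not been determined.

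We show that this rate is logarithmic. The setting is a noisy gradient system on the circle, with $K$ independent pairs and a fixed sampling period. The dictionary is smooth and has bandwidth at most $K^{1/8}$, in the sense of Section II-C.

1. For drifts in a Sobolev ball of integer order $s\ge1$, no such dictionary and no matrix function gives a worst-case error of smaller order than $(\log K)^{-s/2}$. Under stationary sampling, the method of [1] attains this order (Theorems 1 and 2).
2. For the single drift $-a\sin x$ and stationary sampling, the best error of the method over monomial dictionaries in this range is $\exp(-\Theta(\sqrt{\log K}\log\log K))$ (Theorem 4).

We also consider the dual method of [1], with as many basis functions as samples. For stationary sampling and any basis chosen independently of the data, it has no real logarithm with probability at least $1/2-o(1)$ (Theorem 3).

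The lower bounds come from a symmetry. Matrix functions commute with changes of basis, while the law of the data matrix is almost invariant under small changes of basis among rapidly decaying observables. The tools are classical: integration by parts in the style of Stein and Malliavin [13], [14], and the operator Jensen inequality [15].

The error that we measure is that of the whole identified vector field, as in the first assertion of [1, Theorem 1]. The lower bounds do not cover a subsequent truncation of the output, or dictionaries of bandwidth above $K^{1/8}$.

Section II sets up the problem. Section III proves the basic lower bound, and Section IV derives the optimal rate. The dual method is treated in Section V and the oscillator in Section VI. Section VII concludes.

## II. Identification under process noise

### A. Problem statement

Consider the system

$$dx=F(x)\,dt+\sqrt2\,dw,\qquad x\in\mathbb T=\mathbb R/2\pi\mathbb Z,\tag{1}$$

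where $F$ is continuous and has zero mean. Its stationary density is $\rho\propto\exp\int_0^xF$. A system with noise strength $\sigma$ and sampling period $T_s$ reduces to (1) by a change of time, with sampling period $T=\sigma^2T_s/2$.

The data are $K\ge2$ independent pairs $(x_k,y_k)$. The point $x_k$ has law $\nu$, and $y_k$ is the state at time $T$ of a solution started from $x_k$. The law $\nu$ is either uniform, as in [1], or stationary. There is no measurement noise.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $\|\cdot\|_0$ for the norm associated with the uniform law. The positive constants $c,C$ may change from line to line. They depend only on $T$, on a bound for $\|F\|_\infty$, and on the parameters $s$ and $a$ where these appear. The norms above are equivalent up to such constants.

### B. Koopman operator

The generator is $L=\partial^2+F\partial$, and the Koopman operator is $U=e^{TL}$. In the Cartesian coordinates $(\cos x,\sin x)$ of the circle, the drift vector field is

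$$L\cos x=-F\sin x-\cos x,\qquad L\sin x=F\cos x-\sin x .$$

This is the vector field to be identified. It is polynomial in the coordinates when $F$ is a trigonometric polynomial.

The operator $A=-L$ is self-adjoint on $L^2(\rho)$, with quadratic form $\int|\psi'|^2\rho$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its eigenvalues, and $\Pi_\Lambda$ its spectral projection onto $[0,\Lambda]$. The min-max principle gives

$$ck^2\le\lambda_k\le Ck^2,\qquad \operatorname{rank}\Pi_\Lambda\le1+C\sqrt\Lambda .\tag{2}$$

The transition density $p(x,y)$ at time $T$ and the operator $U$ satisfy

$$c\le p\le C,\qquad|\partial_yp|\le C,\qquad\|U(I-\Pi_\Lambda)\psi\|_\infty\le Ce^{-T\Lambda/2}\|\psi\|.\tag{3}$$

The upper bounds follow from the eigenfunction expansion, since the $k$th normalized eigenfunction has $H^2$ norm, and hence $C^1$ norm, at most $C(1+\lambda_k)$. The lower bound follows from Aronson's Gaussian lower bound for the heat equation with bounded drift [16], applied on the real line.

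### C. Lifting methods

A *dictionary* is an $N$-dimensional subspace $V\subset C^2(\mathbb T)$ that contains $1,\cos x,\sin x$ and does not depend on the data. It has *bandwidth at most* $B$ if

$$\|\psi^{(i)}\|_\infty\le B^{i+1/2}\|\psi\|_0\qquad(\psi\in V,\ i=0,1,2).\tag{4}$$

This implies $N\le B$. The monomials of degree at most $m$ in the two coordinates span the space $V_m$ of trigonometric polynomials of degree at most $m$. For this space one can take $B=N=2m+1$.

Let $\mathbf g=(g_1,\dots,g_N)^\top$ be an orthonormal basis of $V$ with $g_1=1$. We identify elements of $V$ with their coefficient vectors. The least squares Koopman matrix of [1] is

$$\hat U=\hat G^{-1}\frac1K\sum_k\mathbf g(x_k)\mathbf g(y_k)^\top,\qquad\hat G=\frac1K\sum_k\mathbf g(x_k)\mathbf g(x_k)^\top,\tag{5}$$

with a pseudoinverse if $\hat G$ is singular. When $\hat G$ is invertible, the resulting operator on $V$ does not depend on the basis.

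Let $P$ be the orthogonal projection onto $V$, and $\hat P$ the least squares fit at the points $x_k$. The conditional mean of $\hat U$ given these points is $\bar U=\hat PU|_V$. With $\Omega=\{\|\hat G-I\|\le1/2\}$, we have

$$\mathbb P(\Omega^c)\le\frac{CB^2}{K},\qquad\mathbb E\big[1_\Omega\|(\hat P-P)\phi\|^2\big]\le\frac{CB}{K}\|\phi\|^2.\tag{6}$$

Both are variance estimates. For the second, note that $\hat G(\hat P-P)\phi$ is the average of the independent centered vectors $\mathbf g(x_k)(\phi-P\phi)(x_k)$. On $\Omega$ we also have $\|\hat P\phi\|\le\sqrt2\|\phi\|_\infty$.

A *rule* is a Borel map $\Phi$ from real $N\times N$ matrices to real $N\times N$ matrices such that

$$\Phi(SMS^{-1})=S\,\Phi(M)\,S^{-1}\quad\text{for all invertible }S.\tag{7}$$

It yields the estimate $\hat L=\Phi(\hat U)$ and the identification error

$$\mathcal E=\max_{f\in\{\cos,\sin\}}\|\hat Lf-Lf\|.$$

A rule is *logarithmic* if $\Phi(M)=T^{-1}\log M$, with the principal branch, whenever the spectrum of $M$ lies in the open right half-plane. The main method of [1] is of this type. If its output is complex, we take the real part, which cannot increase the error. If its output is undefined, we set it to zero.

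*Remark 1.* Rules include finite differences, polynomial and rational filters, and regularized logarithms. They also allow a branch to be chosen at each eigenvalue, or small eigenvalues to be discarded. These choices may depend on the whole spectrum of $\hat U$, and on $K$, $T$ and $V$. ◇

## III. A lower bound for lifting methods

### A. Description of the argument

Take $f=\sin x$, and let $u,v\in V$ be orthonormal with $v\perp1,f$. The shear $S_t=I+tuv^\top$ fixes $f$, so (7) gives

$$\Phi(S_t\hat US_t^{-1})f=\hat Lf+t\langle v,\hat Lf\rangle u.\tag{8}$$

The argument has three steps.

1. If $\bar Uu$ and $\bar U^\top v$ are below the sampling noise, conjugation by $S_t$ hardly changes the law of $\hat U$ for $|t|\ll N^{-1/2}$.
2. By (8), an accurate estimate must then fluctuate by about $N^{-1/2}|\langle v,Lf\rangle|$ in the direction $u$. With about $N$ orthogonal choices of $u$, the error is of order $|\langle v,Lf\rangle|$.
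3. We construct a drift for which a fixed fraction of $F\cos x$ lies along such a direction $v$.

### B. Near invariance of the Koopman matrix

In this subsection $B\le K^{1/8}$, the points $x_k$ are fixed so that $\Omega$ holds, and all probabilities are conditional on them. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

**Lemma 1.** *Let $u,v\in V$ be orthonormal with $v\perp1$. Put $W=uv^\top$, $S_t=I+tW$ and $h=\sqrt K(W\bar U-\bar UW)$. For every Borel set $\mathcal A$ of matrices,*

$$\big|\mathbb P(S_t\hat US_t^{-1}\in\mathcal A)-\mathbb P(\hat U\in\mathcal A)\big|\le C|t|\,(\sqrt N+|h|)+CK^{-3/8}.\tag{9}$$

*Proof.* We realize an infinitesimal conjugation by moving the points $y_k$, and then integrate by parts.

*First step: notation.* Let $\mathcal M$ be the space of matrices with zero first column. Put

$$\mathbf a_k=\hat G^{-1}\mathbf g(x_k),\qquad Z_k(y)=\mathbf a_k\big(\mathbf g(y)-\mathbb E\mathbf g(y_k)\big)^\top\in\mathcal M.$$

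Functions with index $k$ are evaluated at $y_k$ unless stated otherwise. Then

$$Z:=\sqrt K(\hat U-\bar U)=K^{-1/2}\sum_kZ_k.$$

Let $\Sigma$ be the covariance of $Z$, an operator on $\mathcal M$. For $M\in\mathcal M$, the function $\mathbf a_k^\top M\mathbf g$ has zero $\nu$-mean and norm $|M^\top\mathbf a_k|$. By (3), its variance at $y_k$ is comparable to $|M^\top\mathbf a_k|^2$. Since $K^{-1}\sum_k\mathbf a_k\mathbf a_k^\top=\hat G^{-1}$, we obtain $c_0I\le\Sigma\le CI$ for a constant $c_0>0$.

The map $RM=WM-MW$ preserves $\mathcal M$, and it is nilpotent because $W^2=0$. On $\mathcal M$ it satisfies

$$\operatorname{tr}R=0,\qquad\|R\|\le2,\qquad\|R\|_{HS}\le2\sqrt N.$$

Since $\bar U$ fixes the constant function, $h\in\mathcal M$. The matrix

$$X:=\sqrt K(W\hat U-\hat UW)=h+RZ$$

therefore lies in $\mathcal M$, and $\mathbb E|X|^2\le|h|^2+CN$.

*Second step: integration by parts.* With $p_k=p(x_k,\cdot)$, define

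$$\omega_k(y)=-\frac1{p_k(y)}\int_0^yZ_k(\theta)p_k(\theta)\,d\theta.$$

This function is periodic because $Z_k$ is centered. For every periodic $C^1$ function $\varphi$,

$$\mathbb E[\omega_k\varphi'(y_k)]=\mathbb E[Z_k\varphi(y_k)].\tag{10}$$

By (3) and (4),

$$|Z_k^{(i)}|\le CB^{i+1}\ \ (i=0,1,2),\qquad|\omega_k|\le CB^{1/2},\qquad|\omega_k'|\le CB.$$

The bound on $\omega_k$ uses $|\mathbf a_k|\le CB^{1/2}$ and the fact that $\mathbb E|\psi(y_k)|\le C$ for every unit $\psi\in V$.

Define the operator $\Gamma$ on $\mathcal M$ by $\Gamma M=K^{-1}\sum_kZ_k'\langle\omega_k,M\rangle$. By (10), $\mathbb E\Gamma=\Sigma$. A sum of $K$ independent centered vectors of norm at most $b$ has fourth moment at most $3K^2b^4$. Hence, with $\partial_k=\partial/\partial y_k$,

$$(\mathbb E|Z|^4)^{1/4}\le CB,\qquad(\mathbb E\|\Gamma-\Sigma\|_{HS}^4)^{1/4}\le\frac{CB^{5/2}}{\sqrt K},\qquad\|\partial_k\Gamma\|_{HS}\le\frac{CB^{7/2}}K.\tag{11}$$

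Let $\chi\in[0,1]$ be a smooth function of $\|\Gamma-\Sigma\|_{HS}$, equal to $1$ below $c_0/4$ and to $0$ above $c_0/2$. Then $\mathbb P(\chi\ne1)\le CB^5/K\le CK^{-3/8}$. Put $\Theta=\chi\Gamma^{-1}$, extended by zero. As a function of $\Gamma$, it is smooth and $C$-Lipschitz from the Hilbert–Schmidt norm to the operator norm. It equals $\Sigma^{-1}$ at $\Gamma=\Sigma$.

Let $\varphi$ be a $C^1$ function of a matrix, with $|\varphi|\le1$. Since $\partial_k\hat U=Z_k'/K$,

$$K^{-1/2}\sum_k\langle\omega_k,\Theta X\rangle\,\partial_k\varphi(\hat U)=\chi\,\langle\nabla\varphi(\hat U),W\hat U-\hat UW\rangle.$$

Applying (10) in each variable gives

$$\mathbb E\big[\chi\langle\nabla\varphi(\hat U),W\hat U-\hat UW\rangle\big]=\mathbb E\big[\varphi(\hat U)(I_1-I_2-I_3)\big],\tag{12}$$

where

$$I_1=\langle Z,\Theta X\rangle,\qquad I_2=\frac1{\sqrt K}\sum_k\langle\omega_k,(\partial_k\Theta)X\rangle,\qquad I_3=\frac1K\sum_k\langle\omega_k,\Theta RZ_k'\rangle.$$

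*Third step: estimates.* We have $I_3=\operatorname{tr}(\Theta R\Gamma)=\chi\operatorname{tr}R=0$. By (11), $|I_2|\le CB^4K^{-1/2}|X|\le C|X|$. With $Q=\Sigma^{-1}R$, write

$$I_1=\langle Z,\Sigma^{-1}h\rangle+\langle Z,QZ\rangle+\langle Z,(\Theta-\Sigma^{-1})X\rangle.$$

The first term has second moment at most $C|h|^2$. By Hölder's inequality and (11), the last term has mean absolute value at most $CB^{7/2}K^{-1/2}(\mathbb E|X|^2)^{1/2}$.

In the middle term, the diagonal part $K^{-1}\sum_k\langle Z_k,QZ_k\rangle$ has mean $\operatorname{tr}(Q\Sigma)=0$ and variance at most $CB^4/K$. The off-diagonal part is centered and has variance at most

$$\frac2{K^2}\sum_{k\ne l}\mathbb E\langle Z_k,QZ_l\rangle^2\le2\operatorname{tr}(\Sigma Q\Sigma Q^\top)\le CN.$$

Thus (12) is bounded in absolute value by $C(\sqrt N+|h|)$.

Apply this bound to $\varphi_t(M)=\varphi(S_tMS_t^{-1})$. Since $S_t=e^{tW}$, we have $\partial_t\varphi_t(M)=\langle\nabla\varphi_t(M),WM-MW\rangle$. Integration in $t$ gives

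$$\big|\mathbb E[\chi\varphi_t(\hat U)]-\mathbb E[\chi\varphi(\hat U)]\big|\le C|t|(\sqrt N+|h|).$$

Removing $\chi$ costs $CK^{-3/8}$. Bounded $C^1$ test functions determine the total variation distance, so (9) follows. ∎

**Proposition 1.** *Let $f=\sin x$, and let $v\in V$ be a unit vector with $v\perp1,f$ and $d=|\langle v,Lf\rangle|>0$. Let $E\subset V$ be a subspace of dimension at least $r+1$, where $r\ge1$ is an integer. Suppose that, for some $H\ge1$,*

$$\|\bar U^\top v\|\le H\sqrt{N/K},\qquad\|\bar U|_E\|\le H\sqrt{N/K}.\tag{13}$$

*Then, for every rule and $0<\delta\le1/2$,*

$$\mathbb P(\mathcal E\le\delta d)\le C\big(\delta H\sqrt{N/r}\big)^{1/2}+CK^{-3/8}.$$

*Proof.* We may assume that $\langle v,Lf\rangle=d$. Choose orthonormal vectors $u_1,\dots,u_r\in E\cap v^\perp$. Let $\mathcal A_i$ be the set of matrices $M$ such that

$$\langle v,\Phi(M)f\rangle\ge d/2,\qquad|\langle u_i,\Phi(M)f-Lf\rangle|\le\delta d\sqrt{2/r}.$$

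If $\mathcal E\le\delta d$, Bessel's inequality shows that $\hat U\in\mathcal A_i$ for at least $r/2$ indices. Hence $\mathbb P(\mathcal E\le\delta d)\le2\,\mathbb P(\hat U\in\mathcal A_i)$ for some $i$.

Take $S_t=I+tu_iv^\top$. By (8), for each value of $\hat U$, the set of $t$ with $S_t\hat US_t^{-1}\in\mathcal A_i$ has length at most $6\delta/\sqrt r$. By (13), $|h|\le2H\sqrt N$. Averaging (9) over $t\in[0,\tau]$ gives

$$\mathbb P(\hat U\in\mathcal A_i)\le\frac{6\delta}{\tau\sqrt r}+C\tau H\sqrt N+CK^{-3/8}.$$

Minimizing over $\tau$ proves the claim. ∎

### C. Theoretical results

We can now exhibit polynomial vector fields that no rule identifies accurately, even with a sample size exponential in the square of the degree.

**Theorem 1.** *There are constants $c,C,\eta>0$, depending only on $T$, with the following property. Let*

$$F(x)=\varepsilon(\sin jx+\sin2jx),\qquad0<\varepsilon\le1,\quad j\in\mathbb N,$$

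*and let the sampling be uniform or stationary. Suppose that $V$ has bandwidth at most $K^{1/8}$ and that*

$$\min_{\phi\in V}\|\psi-\phi\|_0\le\eta\|\psi\|_0\quad\text{for all }\psi\in V_{2j+1}.\tag{14}$$

*If $K\le e^{cj^2}$, then for every rule and every $\delta>0$,*

$$\mathbb P(\mathcal E\le\delta\varepsilon)\le C\sqrt\delta+CK^{-3/8}.$$

*Proof.* Let $\kappa>0$ be a small constant, to be fixed below. Put $\Lambda=\kappa^2j^2$ and take $c=T\kappa^2$, so that $e^{-T\Lambda/2}\le K^{-1/2}$. The claim is trivial for bounded $K$, so we may assume that $j$ is large. By (2), $\operatorname{rank}\Pi_\Lambda\le j$ if $\kappa$ is small. For $\eta<1$, condition (14) implies $N\ge4j+3$.

Put $f=\sin x$ and $Y=\operatorname{ran}\Pi_\Lambda+\mathbb Rf$. Define

$$b_1=(\sin jx+\sin2jx)\cos x,\qquad b_2=(\sin jx+\tfrac14\sin2jx)\cos x,$$

so that $Lf=\varepsilon b_1-f$. We will show that the only significant high-frequency direction in $Y$ is $b_2$.

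*First step: a slow eigenfunction.* The reflection $x\mapsto-x$ and the rotation by $2\pi/j$ preserve $\rho$ and commute with $A$. The closed span of the functions $\sin kx$ with $k\equiv\pm1\pmod j$ therefore reduces $A$. Testing with $f$ shows that the lowest eigenvalue $\lambda$ on this space is at most $C$.

A corresponding eigenfunction has a nonzero Fourier coefficient at $\sin x$, since otherwise its Rayleigh quotient would be of order at least $j^2$. We can thus write it as $f+z$, where $z$ has only frequencies at least $j-1$.

Let $Q$ be the Fourier projection onto frequencies above $j/2$. The eigenvalue equation gives

$$-z''=\varepsilon b_1+Q(Fz')+\lambda z.$$

The last two terms have norm at most $C\|z''\|/j$. It follows that $\|z''\|\le C\varepsilon$ and $\|z''+\varepsilon b_1\|\le C\varepsilon/j$. Dividing each Fourier coefficient by its squared frequency, we obtain

$$\|\tilde z-b_2\|\le C/j,\qquad\tilde z=j^2z/\varepsilon.$$

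Moreover $Y=\operatorname{ran}\Pi_\Lambda+\mathbb R\tilde z$, because $\lambda\le\Lambda$.

*Second step: separation of $Lf$ from $\hat PY$.* Write $\phi\in Y$ as $\phi_0+\beta\tilde z$ with $\phi_0\in\operatorname{ran}\Pi_\Lambda$, and put

$$\psi=(I-Q)\phi_0+\beta b_2\in V_{2j+1}.$$

We have $\|Q\phi_0\|\le C\|\phi_0'\|/j\le C\kappa\|\phi_0\|$. For the uniform law, $b_1$ and $b_2$ are orthogonal to the range of $I-Q$, and their Gram matrix is nonsingular and independent of $j$. Consequently, for small $\kappa$,

$$\|\phi-\psi\|\le C(\kappa+1/j)\|\psi\|,\qquad\|\varepsilon b_1-\psi\|\ge c_1(\varepsilon+\|\psi\|),\tag{15}$$

where $C$ and $c_1>0$ do not depend on $\kappa$.

Let $\Omega'$ be the event that $\Omega$ holds and $\|(\hat P-P)|_Y\|\le\kappa$. Summing (6) over an orthonormal basis of $Y$ gives $\mathbb P(\Omega'^c)\le C\kappa^{-2}K^{-3/4}$. On $\Omega'$, (14) and (15) give

$$\|\hat P\phi-\psi\|\le C(\kappa+\eta+1/j)\|\psi\|\le c_1\|\psi\|,$$

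once $\kappa$ and $\eta$ are fixed small enough and $j$ is large. Thus $\|\varepsilon b_1-\hat P\phi\|\ge c_1\varepsilon$ for all $\phi\in Y$. Since $f\in\hat PY$, the distance from $Lf$ to $\hat PY$ is at least $c_1\varepsilon$.

For small $\eta$ we also have $\|(I-P)Lf\|\le c_1\varepsilon/2$. Let $v$ be the normalized component of $PLf$ orthogonal to $\hat PY$. Then $v\perp1,f$ and $\langle v,Lf\rangle\ge c_1\varepsilon/2$.

*Third step: application of Proposition 1.* For $\psi\in V$ we have $U\Pi_\Lambda\psi\in Y$. By (3),

$$|\langle v,\bar U\psi\rangle|=|\langle v,\hat PU(I-\Pi_\Lambda)\psi\rangle|\le CK^{-1/2}\|\psi\|.$$

Likewise $\|\bar U|_E\|\le CK^{-1/2}$ for $E=V\cap\ker\Pi_\Lambda$, and $\dim E\ge N-j$. The vector $v$ depends on the data only through the points $x_k$. Proposition 1 therefore applies on $\Omega'$, with $H=C$ and $r=N-j-1\ge N/2$. This proves the claim for $\delta\le c_1/4$, and larger values of $\delta$ are covered by increasing $C$. ∎

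The dictionary $V=V_{2j+1}$ is allowed as soon as $K\ge(4j+3)^8$. Its degree equals that of the vector field, which is the choice made in the polynomial experiments of [1]. The rule may even be designed with knowledge of $F$.

## IV. The optimal rate of the main method

### A. Bias and sampling error of the logarithm

In this subsection the sampling is stationary and $V=V_m$. The operator $U_N=PU|_V$ is then symmetric and positive definite. Let $\mu$ be its smallest eigenvalue and put

$$D=\log U_N+TPA|_V.$$

For $f\in\{\cos,\sin\}$, the error with infinitely many data is

$$T^{-1}(\log U_N)f-Lf=T^{-1}Df+(I-P)Af.\tag{16}$$

We also define $\delta_m=\sup_{|\vartheta|\le1}\|(I-P)\vartheta(A)f\|$, where $\vartheta$ ranges over real functions on the spectrum of $A$.

**Lemma 2.** *In this setting the following hold.*

(i) *We have $\mu\ge\exp(-T\|PA|_V\|)\ge e^{-Cm^2}$. For a logarithmic rule and $0<\zeta\le1$,*

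$$\mathbb P\big(\|T\hat L-\log U_N\|>\zeta\big)\le\frac{CN^2}{K\mu^2\zeta^2}.$$

(ii) *There is a constant $c_2\in(0,1/8]$ such that, with $\Lambda=c_2m^2$,*

$$\|Df\|\le Cm^2\delta_m+Cm\,e^{-T\Lambda/4}+Cm\|A^{1/2}(I-\Pi_{\Lambda/2})f\|.$$

(iii) *For every $\Lambda>0$,*

$$\langle f,Df\rangle\ge(\log2)\|(I-\Pi_\Lambda)f\|^2-e^{-T\Lambda}/\mu.$$

*Proof.* (i) For a unit vector $\psi\in V$, Jensen's inequality gives $\langle\psi,U\psi\rangle\ge e^{-T\langle\psi,A\psi\rangle}$, and $\langle\psi,A\psi\rangle\le Cm^2$.

The two averages in (5) have means $U_N$ and $I$, so $\mathbb E[1_\Omega\|\hat U-U_N\|^2]\le CN^2/K$. If $\|\hat U-U_N\|\le\zeta\mu/2$, the spectrum of $\hat U$ lies in the right half-plane. The formula

$$\log M=\int_0^\infty\big[(1+t)^{-1}-(M+t)^{-1}\big]\,dt$$

and the resolvent identity then give

$$\|\log\hat U-\log U_N\|\le\frac{\zeta\mu}2\int_0^\infty\frac{dt}{(t+\mu/2)^2}=\zeta.$$

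Markov's inequality and (6) complete the proof of (i).

(ii) For $\psi\in V$, the same formula gives $\langle\psi,D\psi\rangle=\int_0^\infty q_t(\psi)\,dt$, where

$$q_t(\psi)=\langle\psi,(U+t)^{-1}\psi\rangle-\langle\psi,(U_N+t)^{-1}\psi\rangle.$$

Completing the square shows that

$$q_t(\psi)=\min_{\xi\in V}\big\|(U+t)^{1/2}\big((U+t)^{-1}\psi-\xi\big)\big\|^2.\tag{17}$$

Hence $D\ge0$, which is a case of the operator Jensen inequality [15]. Since $\log U_N\le0$, we also have $D\le Cm^2I$. It follows that $\|Df\|^2\le Cm^2\langle f,Df\rangle$.

Choose $c_2$ so that $\|(I-P)\Pi_\Lambda\|\le C\sqrt\Lambda/m\le1/2$, and write $\Pi=\Pi_\Lambda$. Then $\Pi P\Pi\ge3/4$ on the range of $\Pi$. We have

$$(U+t)^{-1}f=\frac ft-\frac{\phi}{t(1+t)},\qquad\phi=(1+t)U(U+t)^{-1}f,$$

and $\phi=\vartheta(A)f$ with $|\vartheta|\le1$. The element

$$\xi=P\phi+P(\Pi P\Pi)^{-1}\Pi(I-P)\phi\in V$$

satisfies $\Pi(\phi-\xi)=0$ and $\|\phi-\xi\|\le3\delta_m$. With $t_0=e^{-T\Lambda}$, (17) gives

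$$q_t(f)\le\frac{9(t_0+t)\,\delta_m^2}{t^2(1+t)^2}.$$

The integral of this bound over $t\ge t_0$ is at most $Cm^2\delta_m^2$. For the remaining range, we split the spectrum of $A$ at $\Lambda/2$ and obtain

$$\int_0^{t_0}q_t(f)\,dt\le\langle f,\log(I+t_0e^{TA})f\rangle\le e^{-T\Lambda/2}+C\|A^{1/2}(I-\Pi_{\Lambda/2})f\|^2.$$

This proves (ii).

(iii) Since $q_t\ge0$ and $\|f\|\le1$, integration over $[0,t_0]$ gives

$$\langle f,Df\rangle\ge\langle f,\log(I+t_0e^{TA})f\rangle-t_0/\mu.$$

Taking $t_0=e^{-T\Lambda}$ proves (iii). ∎

### B. Theoretical results

For an integer $s\ge1$, let $\mathcal H_s$ be the set of zero-mean drifts $F\in H^s(\mathbb T)$ with $\|F^{(s)}\|_0\le1$. These drifts satisfy $\|F\|_\infty\le2$.

**Theorem 2.** *Fix $T>0$ and an integer $s\ge1$.*

(a) *Let the sampling be uniform or stationary. For every dictionary of bandwidth at most $K^{1/8}$, there is $F\in\mathcal H_s$ such that, for every rule and every $\delta>0$,*

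$$\mathbb P\big(\mathcal E\le\delta(\log K)^{-s/2}\big)\le C\sqrt\delta+CK^{-3/8}.$$

(b) *Let the sampling be stationary, the rule logarithmic, and $V=V_m$ with $1\le m\le c\sqrt{\log K}$. For every $F\in\mathcal H_s$,*

$$\mathbb P(\mathcal E>Cm^{-s})\le CK^{-1/2}.$$

*In particular, $m=\lfloor c\sqrt{\log K}\rfloor$ attains the order $(\log K)^{-s/2}$.*

*Proof.* (a) Let $j$ be the smallest integer with $K\le e^{cj^2}$, where $c$ is the constant of Theorem 1. Put $\varepsilon=(4j)^{-s}$, which is comparable to $(\log K)^{-s/2}$. The drift of Theorem 1 then belongs to $\mathcal H_s$, so the claim follows if (14) holds.

Otherwise, some $\psi\in V_{2j+1}$ with $\|\psi\|_0\le1$ is at distance more than $\eta$ from $V$. We may remove its Fourier components along $\cos x$ and $\sin x$. The drifts $F_1=\varepsilon\psi\cos x$ and $F_2=\varepsilon\psi\sin x$ then belong to $\mathcal H_s$, and their generators satisfy

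$$L_1\sin x-L_2\cos x\in\varepsilon\psi+V.$$

Every estimate $\hat Lf$ lies in $V$. For one of the two drifts we therefore have $\mathcal E\ge c\varepsilon$ for all data, which implies the claim.

(b) Uniformly over $\mathcal H_s$, the norm $\|(I+A)^{i/2}\psi\|$ is equivalent to the $H^i$ norm for $0\le i\le s+2$. This is clear for $i=0,1$. The other cases follow by induction from $A\psi=-\psi''-F\psi'$, since multiplication by $F$ is bounded on $H^i$ for $0\le i\le s$.

The functions $\vartheta(A)f$ with $|\vartheta|\le1$ are therefore bounded in $H^{s+2}$. With $\Lambda=c_2m^2$, this gives

$$\delta_m\le Cm^{-s-2},\qquad\|A^{1/2}(I-\Pi_{\Lambda/2})f\|\le Cm^{-s-1},\qquad\|(I-P)Af\|\le Cm^{-s}.$$

By Lemma 2(ii), the error (16) has norm at most $Cm^{-s}$. If $c$ is small, then $\mu\ge K^{-1/8}$. Lemma 2(i) with $\zeta=m^{-s}$ has failure probability at most $Cm^{2s+2}K^{-3/4}\le CK^{-1/2}$. ∎

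Part (b) shows that, in this setting, the method is consistent at every fixed sampling period. Part (a) shows that its rate cannot be improved by another rule, or by another dictionary of bandwidth at most $K^{1/8}$.

*Remark 2.* The data support much faster identification. Under stationary sampling with known noise strength, one can use $F=\rho'/\rho$, as noted in [11]. The empirical Fourier series of $\rho$ of degree $M$ has $H^1$ error $O(M^{-s}+M^{3/2}K^{-1/2})$ in probability, which gives the rate $K^{-s/(2s+3)}$. An accuracy $\varepsilon$ thus costs polynomially many samples in $1/\varepsilon$, whereas the lifting methods of Theorem 2 need $\exp(c\,\varepsilon^{-2/s})$. ◇

## V. The dual method

When $K=N$, the dual method of [1] takes the logarithm of $\mathbf P_y\mathbf P_x^{-1}$, where $\mathbf P_x=[g_l(x_k)]$ and $\mathbf P_y=[g_l(y_k)]$. This matrix is similar to $\hat U$. Here an obstruction appears without any regularity assumption on the basis. The argument is the antisymmetry computation behind the Karlin–McGregor formula [17] and the fermionic sign problem [18].

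**Theorem 3.** *Let the sampling be stationary and $K=N\ge2$. Let $g_1,\dots,g_N$ be real Borel functions, chosen independently of the data, such that $\det\mathbf P_x\ne0$ almost surely. Then*

$$\tfrac12\big(1-e^{-cN^3}\big)\le\mathbb P\big(\det(\mathbf P_y\mathbf P_x^{-1})<0\big)\le\tfrac12.$$

*On this event the matrix has no real logarithm.*

*Proof.* The function $\varsigma(x_1,\dots,x_N)=\operatorname{sign}\det\mathbf P_x$ is an antisymmetric unit vector of $L^2(\rho^{\otimes N})$. If $q$ is the probability in the statement, then

$$1-2q=\langle\varsigma,U^{\otimes N}\varsigma\rangle.$$

On antisymmetric functions, $U^{\otimes N}$ is positive and has norm $\exp(-T\sum_{k<N}\lambda_k)$. By (2), this is at most $e^{-cN^3}$. Finally, the exponential of a real matrix has positive determinant. ∎

The theorem does not apply to radial basis functions centered at the data points.

## VI. Illustrative example: a noisy phase oscillator

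The worst-case drift in Theorem 2 changes with $K$. We now show that polynomial rates also fail for one fixed system,

$$dx=-a\sin x\,dt+\sqrt2\,dw,\qquad a>0.\tag{18}$$

It describes the phase difference of two identical noisy Kuramoto oscillators, and its Cartesian vector field is quadratic. Under stationary sampling, the mean of $\cos x_k$ has a positive derivative with respect to $a$. The parameter can therefore be estimated at the rate $K^{-1/2}$.

**Theorem 4.** *Consider (18) with stationary sampling, $V=V_m$ and a logarithmic rule. Put $\ell_K=\sqrt{\log K}\log\log K$. There are constants $c,c',C>0$, depending only on $a$ and $T$, such that the following hold as $K\to\infty$.*

(a) *$\mathbb P(\mathcal E\le e^{-C\ell_K})\to0$, uniformly over $m\ge1$ with $2m+1\le K^{1/8}$.*

(b) *$\mathbb P(\mathcal E\le e^{-c'\ell_K})\to1$ for $m=\lfloor c\sqrt{\log K}\rfloor$.*

*Proof.* *First step: structure of $A$.* Conjugation by $\rho^{1/2}$ turns $A$ into $-\partial^2+F'/2+F^2/4$. Its eigenvalues on odd functions are therefore $\alpha_k=k^2+O(1)$ with $k\ge1$. Those on even functions are $k^2+O(1)$ with $k\ge0$. Moreover,

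$$A\sin kx=k^2\sin kx+\tfrac{ak}2\big(\sin(k+1)x-\sin(k-1)x\big),\tag{19}$$

and the same identity holds with cosines.

Since $A$ is symmetric and $AV_k\subset V_{k+1}$, it is block tridiagonal with respect to the spaces $V_k\ominus V_{k-1}$. For $\psi\in V_k$ we have $\psi''+k^2\psi\in V_{k-1}$ and $\|F\psi'\|\le Ck\|\psi\|$. The diagonal blocks are thus $k^2I+O(k)$, and the adjacent blocks are $O(k)$. Lemma 2(i) gives

$$\mu\ge e^{-T(m^2+Cm)}.\tag{20}$$

*Second step: weight of the fast modes.* Let $f=\sin x$ and $\pi(\lambda)=\prod_{k\le n}(\lambda-\alpha_k)$. The operator $\pi(A)$ is nonnegative on odd functions. On $V_{n+2}$ it has norm at most $(Cn)^{2n}$, since each factor acts on polynomials of degree at most $2n+2$.

By (19), a monic polynomial of degree $i$ in $A$ maps $f$ to a trigonometric polynomial with leading term $(a/2)^i\,i!\sin(i+1)x$. In particular, $z=\pi(A)f$ satisfies $\|z\|\ge(cn)^n$. Since

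$$\|z\|^2=\langle\pi(A)z,(I-\Pi_{\alpha_n})f\rangle,$$

we obtain

$$\|(I-\Pi_{\alpha_n})f\|\ge(c/n)^n.\tag{21}$$

We have $\langle z,f\rangle>0$, so there is $\beta$ such that $v_0=(A-\beta)z\in V_{n+2}$ is orthogonal to $f$. Again $\|v_0\|\ge(cn)^n$. With $\phi=(A-\beta)f$, we have $v_0=\pi(A)\phi$ and $\langle v_0,Af\rangle=\langle\pi(A)\phi,\phi\rangle$. The Cauchy–Schwarz inequality for the form of $\pi(A)$ gives

$$\|v_0\|^4\le\langle v_0,Af\rangle\,\langle\pi(A)v_0,v_0\rangle\le\langle v_0,Af\rangle\,(Cn)^{2n}\|v_0\|^2.$$

The unit vector $v=v_0/\|v_0\|$ therefore satisfies

$$|\langle v,Lf\rangle|\ge(c/n)^n.\tag{22}$$

It is orthogonal to $f$, to all even functions, and to the first $n$ odd eigenfunctions.

*Third step: proof of (a).* Define $J$ by $e^{-TJ^2}=K^{-1/2}$, and put $m_0=\lfloor J-7T^{-1}\log J\rfloor$. Then $J\log J$ is comparable to $\ell_K$. We assume that $K$ is large.

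Suppose first that $m\le m_0$. Apply Lemma 2(iii) with $\Lambda=\alpha_n$ and $n=\lceil2J\rceil$. By (20) and (21),

$$\langle f,Df\rangle\ge(\log2)(c/n)^{2n}-e^{-2TJ^2}\ge J^{-5J}.$$

By (20) we also have $K\mu^2\ge J^{14J}e^{-CJ}$. Lemma 2(i) with $\zeta=J^{-6J}$ shows that, with probability tending to one,

$$T\mathcal E\ge\langle f,Df\rangle-\zeta\ge\tfrac12J^{-5J}.$$

Suppose now that $m>m_0$. Take $n=m_0-2$, $\Lambda=(n+\frac12)^2$, and the vector $v\in V$ of (22). Then $\operatorname{rank}\Pi_\Lambda=2n+1$, $\Pi_\Lambda v=0$, and

$$\|U(I-\Pi_\Lambda)\|\le e^{-Tn^2}\le J^{15J}K^{-1/2}.$$

Put $E=V\cap\ker\Pi_\Lambda$ and $r=N-2n-2$. Since $N\ge2n+7$, we have $N/r\le J$.

The operator $U$ has Hilbert–Schmidt norm at most $C$. Summing (6) over the functions $Ug_l$ gives $\mathbb E[1_\Omega\|\bar U-U_N\|^2]\le CN/K$. Hence $\Omega$ and (13) hold with $H=2J^{15J}$, with probability tending to one. By (22), $d\ge J^{-2J}$. Proposition 1 with $\delta=J^{-16J}$ now gives $\mathbb P(\mathcal E\le J^{-18J})\to0$. In both cases the estimates are uniform in $m$, which proves (a).

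*Fourth step: proof of (b).* Let $f\in\{\cos,\sin\}$ and $\Lambda=c_2m^2$, with $m$ large. We bound the terms in Lemma 2(ii).

Put $f_0=f-\langle f,1\rangle$. By (19), the functions $f_0,\dots,A^{n-1}f_0$ span the space $\mathcal K_n$ of elements of $V_n$ that have zero $\nu$-mean and the parity of $f$. Let $q$ be the monic characteristic polynomial of the compression of $A$ to $\mathcal K_n$. Its zeros lie in $[0,C_1n^2]$ for a constant $C_1$.

By the Cayley–Hamilton theorem, $q(A)f_0$ is the component of $A^nf_0$ orthogonal to $\mathcal K_n$. Its norm is thus at most $C(a/2)^nn!$. For $\lambda>2C_1n^2$ we have $q(\lambda)\ge\frac\lambda2(C_1n^2)^{n-1}$. Taking the largest $n$ with $2C_1n^2\le\Lambda/2$, we obtain

$$\|A(I-\Pi_{\Lambda/2})f\|\le e^{-cm\log m}.\tag{23}$$

Next, let $Q_k$ be the Fourier projection onto frequencies at least $k$, and put

$$\theta_k=\sup\{\|Q_k\psi'\|_0:\ \psi\in\operatorname{ran}\Pi_\Lambda,\ \|\psi\|\le1\}.$$

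For such $\psi$, the function $A\psi/\Lambda$ belongs to the same set, so $\|Q_kA\psi\|_0\le\Lambda\theta_k/k$. The identity $\psi''=-A\psi+a\sin x\,\psi'$ gives

$$k\theta_k\le\Lambda\theta_k/k+a\theta_{k-1}.$$

For $k\ge m/2$ we have $k^2\ge2\Lambda$, and hence $\theta_k\le(2a/k)\theta_{k-1}$. Since $\theta_k\le Cm$ for all $k$, iteration yields $\|(I-P)\Pi_\Lambda\|\le C\theta_m\le e^{-cm\log m}$. Together with (23), this gives

$$\delta_m\le\|(I-P)\Pi_\Lambda\|+\|(I-\Pi_\Lambda)f\|\le e^{-cm\log m}.$$

As $Af\in V_2$, Lemma 2(ii) bounds the error (16) by $e^{-cm\log m}$. Finally, choose the constant in $m=\lfloor c\sqrt{\log K}\rfloor$ so that $\mu\ge K^{-1/8}$, and apply Lemma 2(i) with $\zeta=K^{-1/8}$. ∎

The scale $J=\sqrt{\log K/(\sigma^2T_s)}$ is the frequency at which the decay over one sampling period matches the sampling noise. It is large when $\sigma^2T_s$ is small. The asymptotic results above are therefore compatible with the good performance reported in [1] for low degrees and short sampling periods.

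## VII. Conclusion

We have determined the accuracy of the lifting method for gradient diffusions on the circle, with independent stationary pairs and dictionaries of bandwidth at most $K^{1/8}$. With monomials of slowly growing degree, the method converges at every fixed sampling period. Its optimal rate over a Sobolev ball is $(\log K)^{-s/2}$, and no other matrix function improves this rate. With monomial dictionaries in the same range, the logarithm fails to reach any polynomial rate even for a quadratic vector field.

Within this bandwidth range, a faster method must use more than a function of the Koopman matrix. One option is to exploit the fact that the generator is a differential operator, as in [10], [11]. It remains open whether the lower bounds persist for bandwidths between $K^{1/8}$ and $K$, and how much is gained by retaining only the low-order coefficients of the output.
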